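# The Complexity of Protein Alignment as a Low Order-Value Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Protein Alignment with the Structal score maximizes, over rigid displacements, the maximum of exponentially many smooth functions. We ask how many of these functions are needed and how many local maximum values there can be. For two chains with $n$ atoms in total, both numbers are $n^{\Theta(\log n)}$ in the worst case. An algorithm is given that finds an exact global maximizer in time $n^{O(\log n)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor. Under the same hypothesis, so is the exponent of the Kolodny–Linial approximation scheme at tolerance $n^{-k}$, for large fixed $k$. The lower bounds hold for globular self-avoiding chains with realistic distances between consecutive atoms. They rely on very small differences of score.

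## 1 Introduction

A Low Order-Value Optimization (LOVO) problem asks for the best value of the best member of a finite family of smooth functions. Protein Alignment is a main example in the survey of Martínez [10, Section 8]. The variable is a rigid displacement, and the family contains one function, the Structal score [14], for each monotone bijection between subsequences of the two proteins. The package LovoAlign [11] solves this problem locally, and [10] reports that multistart generally outperforms established global optimization packages.

The family has exponentially many members, but the variable has only six dimensions. How many members are needed to represent the objective function? How many local maxima can it have? What is the cost of finding the global one?

The closest earlier result is due to Kolodny and Linial [9]. They approximate the optimal score of globular proteins within $\varepsilon$ in time $O(n^{10}/\varepsilon^6)$. Other measures of similarity count the pairs of atoms that can be brought within a given distance [13], and for these there are exact polynomial algorithms. The recent one of Tsukahara and Shibuya [15] takes time $O(n^{13}\log n)$. For such measures, polynomially many inequalities determine the best alignment. The Structal score compares sums of rational functions, and this argument fails. We know of no earlier subexponential exact algorithm for it, and of no superpolynomial lower bound.

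We show that the answer to the three questions is $n^{\Theta(\log n)}$. The lower bound on the cost is conditional on the Exponential Time Hypothesis (ETH).

Several ideas come from parametric shortest paths. The upper bound uses the doubling of path lengths of Gusfield [7], which was developed for several parameters in [1, 4, 6]. Here the weights are rational functions of the displacement. The threefold recursion in Section 4 follows Carstensen [3] and Mulmuley and Shah [12], and the use of convex costs to make it planar follows Gajjar and Radhakrishnan [6]. Those constructions give many pieces. We also need the pieces to give local optima and to encode a Boolean formula, so we prove a suitable version in full. The main step is to realize the weighted graph by two chains in space, with control of all the displacements and of the contributions of distant atoms.

Section 2 contains the definitions and the statements. The exact algorithm is analyzed in Section 3. In Section 4 we build a weighted grid, and in Section 5 we turn it into two chains. The lower bounds are deduced in Section 6. Section 7 contains conclusions.

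## 2 Definitions and main results

Let $P=(P_i)$ and $Q=(Q_j)$ be finite sequences of points of $\mathbb R^3$, called atoms, with $n$ atoms in total. An *alignment* is a sequence of pairs of indices $(i,j)$, strictly increasing in both entries. Two successive pairs $(i,j),(i',j')$ form a *gap* if $(i',j')\ne(i+1,j+1)$. Let $I$ be the set of alignments. Let $\Omega$ be the set of rigid displacements $x(w)=Rw+d$, with $R\in SO(3)$. As in [10], we define

$$\psi(w)=\frac{100}{5+\|w\|^2},\qquad f_a(x)=\sum_{(i,j)\in a}\psi(P_i-x(Q_j))-10\,\mathrm{gaps}(a),\qquad f=\max_{a\in I}f_a .$$

The function $f$ is positive and tends to zero as $\|d\|\to\infty$. Thus it attains a maximum $f^*$. A set $I'\subseteq I$ is a *representation* if $f=\max_{a\in I'}f_a$. When the coordinates are rational, $\mathcal L$ denotes the length of the input in bits.

A chain with $r$ atoms is *admissible* if:

- consecutive atoms are at distance between $3.7$ and $3.9$;
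- any two atoms are at distance at least $3.7$;
- its diameter is at most $10r^{1/3}$.

ETH [8] states that, for some $\alpha_0>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{\alpha_0v})$. Algorithms are deterministic and logarithms have base 2.

**Theorem 2.1** *For arbitrary $P$ and $Q$ there is a representation with $n^{O(\log n)}$ elements, and $f$ takes at most $n^{O(\log n)}$ values at its local maximizers. For rational data, $f^*$ and a global maximizer can be computed exactly, as real algebraic numbers, in time $n^{O(\log n)}\mathcal L^{O(1)}$.*

**Theorem 2.2** *There are admissible pairs $P,Q$, with $n$ arbitrarily large, for which $f$ takes $n^{\Omega(\log n)}$ different values at local maximizers and every representation has $n^{\Omega(\log n)}$ elements.*

**Theorem 2.3** *Assume ETH. There exist $\alpha,C>0$ such that the following statements hold, even for admissible chains with $\mathcal L\le n^C$.*

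*(i) No algorithm computes $f^*$ within $n^{-C\log n}$ in time $O(n^{\alpha\log n})$.*

*(ii) For each sufficiently large fixed $k$, no algorithm computes $f^*$ within $n^{-Ck}$ in time $O(n^{\alpha k})$.*

At the tolerance in (ii), the method of [9] takes time $n^{O(k)}$. Observe also that deciding whether $f^*$ exceeds a given rational number is not polynomial unless ETH fails. By Theorem 2.1, it is not NP-hard unless all of NP can be solved in quasi-polynomial time.

## 3 An exact algorithm

We use the following facts [2, Chapters 7, 13 and 14]. Consider $r$ polynomials of degree at most $\Delta$ in a fixed number of variables.

- The sets on which they have prescribed signs have $(r\Delta)^{O(1)}$ connected components altogether.
- For integer coefficients, the realized sign vectors can be listed in time polynomial in $r$, $\Delta$ and the bit size.
- Within the same time one can compute a point, with real algebraic coordinates, of a nonempty set defined by a first-order formula in these polynomials.

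Real algebraic numbers can also be compared in polynomial time.

Using unit quaternions, we parametrize $\Omega$ by $S^3\times\mathbb R^3\subset\mathbb R^7$. Consider the acyclic graph whose nodes are a source, a sink and the pairs $(i,j)$. There are arcs from the source to all other nodes, from all other nodes to the sink, and from $(i,j)$ to $(i',j')$ whenever $i<i'$ and $j<j'$. An arc entering $(i',j')$ has weight $\psi(P_{i'}-x(Q_{j'}))$, minus 10 if it forms a gap. Arcs entering the sink have weight zero.

Alignments correspond to source–sink paths. These have at most $n$ arcs, and their weights are the functions $f_a$. All path weights have the common positive denominator $\prod_{i,j}(5+\|P_i-x(Q_j)\|^2)$. Hence any two are compared by the sign of a polynomial of degree $O(n^2)$. For rational data its bit size is $\mathcal L^{O(1)}$.

A *table of order $\ell$* assigns to each arc $(u,v)$ a path $T(u,v)$ from $u$ to $v$ with at most $2^\ell$ arcs. It is *optimal at $x$* if each $T(u,v)$ has maximal weight at $x$ among such paths. The *candidates* for $(u,v)$ are $T(u,v)$ and the concatenations $T(u,w)T(w,v)$, listed in a fixed order.

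**Algorithm 3.1**

**Step 1.** Set $\ell\leftarrow0$. Let $\mathcal T_0$ contain only the table of single arcs.

**Step 2.** For each $T\in\mathcal T_\ell$, form the polynomials that compare two candidates for the same arc, and list their sign vectors on $S^3\times\mathbb R^3$. For each sign vector, include in $\mathcal T_{\ell+1}$ the table that assigns to every arc its first best candidate.

**Step 3.** Set $\ell\leftarrow\ell+1$. If $2^\ell<n$, go to Step 2.

**Step 4.** Let $I'$ be the set of source–sink entries of the tables in $\mathcal T_\ell$. Maximize $f_a$ for each $a\in I'$ and return the best result.

*Proof of Theorem 2.1.* Suppose that $T$ is optimal at $x$. A path with at most $2^{\ell+1}$ arcs is either a single arc or a concatenation of two paths with at most $2^\ell$ arcs. So the table produced by the sign vector of $x$ is also optimal at $x$. By induction, for every $x$, each $\mathcal T_\ell$ contains a table that is optimal at $x$. Therefore $I'$ is a representation.

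Each table gives rise to $O(n^8)$ polynomials, and so to $n^{O(1)}$ new tables. There are $\lceil\log n\rceil$ rounds, whence $\#I'\le n^{O(\log n)}$. Each $f_a$ attains its maximum, and its maximizers are described by a formula in 14 variables. This gives the running time.

If $x$ is a local maximizer of $f$ and $f_a(x)=f(x)$, then $x$ is a critical point of $f_a$ (compare [10, Theorem 6.1]). The critical set of $f_a$ is defined by a bounded number of equations of degree $O(n^2)$. It has $n^{O(1)}$ connected components, and $f_a$ is constant on each of them. Consequently, for every representation $I'$,

$$\#\{\text{values of } f \text{ at local maximizers}\}\le n^{O(1)}\,\#I'. \tag{1}$$

This completes the proof. □

## 4 Paths on a grid

From now on, a *path* goes from $(0,0)$ to $(N,N)$ in $\{0,\dots,N\}^2$, each step increasing one coordinate by 1. Given vertex weights $b_p,c_p$, we write $b(\pi)=\sum_{p\in\pi}b_p$ and $c(\pi)=\sum_{p\in\pi}c_p$.

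**Lemma 4.1** *Let $k\ge1$, $q\ge2$ and $Y=\{0,\dots,q-1\}^k$. Assume that $U=U_1+\dots+U_J\le1$, where each $U_\nu:Y\to[0,1]$ has rational values and depends on at most three coordinates. There are an integer $N$, with $\max\{J,q,3^k\}\le N\le(Jq3^k)^{O(1)}$, and rational weights of absolute value at most $N^{O(1)}$, with the following properties. Define*

$$\eta=N^{-7},\qquad\theta=\eta^{2k+1},\qquad X(y)=\sum_{\ell=1}^k\eta^\ell y_\ell .$$

*(a) Every path satisfies $0\le b(\pi)\le1$.*

*(b) For each $y\in Y$ there is a path $\pi_y$ with $b(\pi_y)=X(y)$ and $c(\pi_y)-b(\pi_y)^2=\theta U(y)$.*

*(c) Every other path satisfies $c(\pi)-b(\pi)^2\ge2\theta$.*

*The weights are computable in time polynomial in $N$ and the size of the tables of the functions $U_\nu$.*

*Proof.* A path will guess each digit $y_\ell$ many times, and $c-b^2$ will penalize inconsistent guesses. Adding null terms, we assume that $J\ge40$.

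*The word.* We use symbols $\ell^+,\ell^-$, where $\ell\in\{1,\dots,k\}$ is called the level. Let $W_0$ be empty and

$$W_\ell=W_{\ell-1}\,\ell^+\,W_{\ell-1}\,\ell^-\,W_{\ell-1}.$$

If $U_\nu$ depends on the coordinates $i_1,i_2,i_3$, not necessarily distinct, its *block* consists of one $i_1^+$, $q$ copies of $i_2^+$ and $q^2$ copies of $i_3^+$, followed by the same symbols with negative sign. Concatenate the $J$ blocks. Then insert $W_k$ at both ends and between any two successive symbols.

Let $T$ be the length of the resulting word. Let $\ell_s$ and $\sigma_s$ be the level and the sign at position $s$, and let $m_\ell$ be the number of positions of level $\ell$. Let $s_\nu$ be the position of the last positive symbol of block $\nu$. Half of the symbols of each level are positive. The integer $N=T(q-1)/2$ satisfies the stated bounds.

The word $W_\ell$ begins and ends with $W_j$ for all $j\le\ell$. Hence, whenever $j<\ell_s$, position $s$ is the center of the pattern

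$$j^-\ W_{j-1}\ [s]\ W_{j-1}\ j^+ . \tag{2}$$

The two ends of this pattern are $s'=s-3^{j-1}$ and $s''=s+3^{j-1}$.

*Guesses.* For $z\in\{0,\dots,q-1\}^T$, define $h_s=\sum_{r\le s}\sigma_rz_r$, so that $|h_s|\le2N$. Let $\bar z_\ell$ and $V_\ell$ be the mean and the variance of the entries of level $\ell$. A level is *consistent* if $V_\ell=0$. Otherwise $V_\ell\ge T^{-2}\ge1/(4N^2)$. For $j<\ell$, define

$$M_{j\ell}=\frac1{m_\ell}\sum_{s:\,\ell_s=\ell}\sigma_s\,(z_{s''}h_{s''-1}-z_{s'}h_{s'}).$$

If the levels $1,\dots,j$ are consistent, (2) gives $z_{s'}=z_{s''}=\bar z_j$ and $h_{s''-1}-h_{s'}=\sigma_sz_s$. Then $M_{j\ell}=\bar z_j\bar z_\ell$. In any case, $|M_{j\ell}-\bar z_j\bar z_\ell|\le5N^2$.

Choose $u_\nu:\mathbb Z\to[0,1]$ such that $u_\nu(y_{i_1}+qy_{i_2}+q^2y_{i_3})=U_\nu(y)$, with value zero elsewhere. Define $\hat b=\sum_\ell\eta^\ell\bar z_\ell\in[0,1]$ and

$$\hat c=\sum_s\frac{\eta^{2\ell_s}}{m_{\ell_s}}z_s^2+2\sum_{j<\ell}\eta^{j+\ell}M_{j\ell}+\theta\sum_\nu u_\nu(h_{s_\nu}).$$

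Then

$$\hat c-\hat b^2=\sum_\ell\eta^{2\ell}V_\ell+2\sum_{j<\ell}\eta^{j+\ell}(M_{j\ell}-\bar z_j\bar z_\ell)+\theta\sum_\nu u_\nu(h_{s_\nu}).$$

If all the levels are consistent, then $z_s=y_{\ell_s}$ for some $y\in Y$. In this case $\hat b=X(y)$ and $\hat c-\hat b^2=\theta U(y)$.

Otherwise, let $j$ be the first inconsistent level. The cross terms with first index smaller than $j$ vanish. Therefore

$$\hat c-\hat b^2\ge\eta^{2j}\Big(\frac1{4N^2}-5k^2N^2\eta\Big)\ge\frac{\eta^{2j}}{8N^2}\ge2\theta .$$

*Passage to the grid.* We have the identities

$$2\sigma_sz_sh_{s-1}=h_s^2-h_{s-1}^2-z_s^2,\qquad2\sigma_sz_sh_s=h_s^2-h_{s-1}^2+z_s^2 .$$

Substituting them in $M_{j\ell}$, we obtain $\hat c=\sum_s\kappa_sz_s^2+\sum_sg_s(h_s)$ for explicit functions $g_s$. A position is an end of at most two patterns (2). Thus $\kappa_s\ge\eta^{2\ell_s}(1/(2N)-2\eta)\ge\theta$.

Split the $2N$ steps of a path into $T$ successive groups of $q-1$ steps. Set $w_{s,i}=1$ if step $i$ of group $s$ is vertical and $\sigma_s=1$, or if it is horizontal and $\sigma_s=-1$. Set $w_{s,i}=0$ otherwise. With $z_s=\sum_iw_{s,i}$, define

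$$b(\pi)=\hat b,\qquad c(\pi)=\sum_s\kappa_s\sum_i(2i-1)w_{s,i}+\sum_sg_s(h_s).$$

Each $w_{s,i}$ is an affine function of the heights of two successive vertices. Moreover, $h_s$ is the height after $s$ groups, minus a constant that depends only on $s$. A vertex $p$ is always reached after $p_1+p_2$ steps. So $b$ and $c$ are sums of vertex weights, which are bounded by $N^{O(1)}$ and computable as claimed.

Finally, $\sum_i(2i-1)w_{s,i}$ equals $z_s^2$ if the ones come first in group $s$. It is at least $z_s^2+2$ otherwise. Let $\pi_y$ have $z_s=y_{\ell_s}$, with the ones first in every group. Since $h_T=0$, it ends at $(N,N)$. Properties (a)–(c) follow. □

## 5 From grids to proteins

Define

$$G(\tau)=\min_\pi\{(\tau-b(\pi))^2+c(\pi)-b(\pi)^2\}.$$

We will show that the top of the graph of $f$ can imitate $-G$.

**Theorem 5.1** *Assume that $N$ is sufficiently large and that the weights are rational and bounded in absolute value by an integer $B\ge1$. Assume that $0\le b(\pi)\le1$ and $c(\pi)\ge b(\pi)^2$ for all paths. Let $\gamma\in(0,1)$ be rational. In time polynomial in $N$ and the size of these data, one can construct admissible chains with $N\le n\le N^{O(1)}$, and rational numbers $S\ge20$ and $\lambda\in[(\gamma/(NB))^{O(1)},1]$, such that for some continuous $\tau:\Omega\to\mathbb R$:*

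*(a) $f(x)\le S-\lambda(\min\{G(\tau(x)),1\}-\gamma)$ for all $x\in\Omega$;*

*(b) for each $\tau_0\in[0,1]$ there is $x$ with $\tau(x)=\tau_0$ and $f(x)\ge S-\lambda(G(\tau_0)+\gamma)$.*

The proof occupies this section. The two chains share a large block, which almost fixes the displacement. Then $Q$ runs along an axis, which $P$ crosses once for each grid vertex. A good alignment selects a path of crossings, and $\tau$ measures the translation along the axis.

All implicit constants are absolute, and $e^1,e^2,e^3$ is the canonical basis.

### 5.1 The chains

Let $\beta=3.8$ and let $D$ be the smallest odd integer with $D\ge N^3$. Define

$$M=2N+1,\quad o(p)=D(Mp_1+p_2),\quad H=o(N,N),\quad L=H+D,\quad K=N^{100}.$$

Thus $H,L=O(N^5)$. Each step of a path increases $o$ by one of the odd numbers $D$ and $MD$, and each case occurs $N$ times.

The *core* consists of the $A_0=(2K+1)^3$ points $\beta(i_1,i_2,i_3)$ with integers $|i_1|,|i_2|\le K$ and $-3K-1\le i_3\le-K-1$. It is traversed upwards, layer by layer, along square spirals that go alternately inwards and outwards. The top one goes inwards.

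The chain $Q$ consists of the core followed by the *axial* atoms $Q_i=\beta ie^3$, $-K\le i\le H$. The core and the atoms with $-K\le i\le-1$ form the *anchor*, which has $A=A_0+K$ atoms.

A preliminary chain $P^0$ begins with a copy of the anchor. It continues with one *rod* for each vertex $p$, formed by the atoms

$$P_{p,r}=\big(r/2,\;0,\;\beta(o(p)+r)\big),\qquad-L\le r\le L .$$

For $p=(0,0)$ we keep only $r\ge0$, and for $p=(N,N)$ only $r\le0$. The rods are visited in increasing order of $Mp_2+p_1$, each one with $r$ increasing.

Successive rods are joined by *connectors*. The $\nu$-th connector leaves the end of a rod in the direction $e^2$, until its second coordinate is $L+10\nu$. It then goes straight to the point with that second coordinate over the beginning of the next rod, and descends to the rod. Its three segments are divided evenly into parts of length between $3.75$ and $3.85$.

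The number $m$ of atoms of $P^0$ outside the anchor satisfies $H+1\le m=O(N^7)$.

Both chains are admissible, and they remain so under perturbations smaller than $0.01$. Indeed:

- Consecutive atoms of a rod are at distance $\sqrt{14.69}$, and adjacent segments outside the core meet at right or obtuse angles.
- Different rods are at distance at least $D/4$. The same bound separates the anchor from all rods but the first.
- Connectors are at distance at least $L/2$ from the axis, and their middle segments lie in planes at least 10 apart.
- The outer segments of connectors stand on distinct rod ends. The projection of a middle segment on the plane of the rods has slope at most $3\beta$. So it passes at distance at least $\beta D/\sqrt{1+9\beta^2}>D/4$ from the rod ends that it does not join.
- Each chain has more than $8K^3$ atoms and diameter at most $16K$.

The *mate* of an anchor atom is its copy, and the mate of $P_{p,r}$ is $Q_{o(p)+r}$. The *canonical alignment* of a path $\pi$ pairs the anchor atoms with their mates. It pairs each $Q_i$, $0\le i\le H$, with $P_{p,i-o(p)}$, where $p\in\pi$ is the vertex with $o(p)$ nearest to $i$. It uses every atom of $Q$ and has $2N$ gaps.

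### 5.2 The best alignments

**Lemma 5.1** *For $P^0$, $Q$ and the identity displacement, all canonical alignments have the same score $S^0\ge20A+20$. Any other alignment has score at most $S^0-\alpha_1N^{-12}$, where $\alpha_1>0$ is an absolute constant.*

*Proof.* Let $\psi_r=100/(5+r^2/4)$. The anchor and the $2N+1$ central atoms $P_{p,0}$ contribute 20 per atom to a canonical score. A step that increases $o$ by $E$ contributes $2\sum_{r=1}^{(E-1)/2}\psi_r-10$. This proves the first assertion.

The atom $P_{p,r}$ contributes at most $\psi_{|r|}$ to any alignment. Let $Z_p$ be the sum of these bounds over rod $p$, so that $Z_p\ge20$. The number

$$S^\infty=20A+\sum_{p\in\pi}Z_p-20N$$

does not depend on $\pi$, and $S^0=S^\infty-O(N/D)$.

Consider an alignment with score at least $S^0-1$. Call a pair $(P_{p,r},Q_i)$ *close* if its distance is less than $D/10$. Then $|r|<D/5$ and $|i-o(p)|<D/4$. Call a rod *active* if the alignment has a close pair on it.

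The pairs on a rod that are not close contribute at most $\sum_r\min\{10^4/D^2,\psi_{|r|}\}=O(1/D)$. All the connectors together contribute $O(N^2/L)$. Hence the score is at most

$$20A+\sum_{p\text{ active}}Z_p-10\,\mathrm{gaps}+O(1/N). \tag{3}$$

Since the alignment is monotone, the active vertices are ordered in the same way by $Mp_2+p_1$ and by $Mp_1+p_2$. So they lie on a path. For close pairs on different rods, the positions in $P^0$ differ by more than $2(L-D/5)$, while the positions in $Q$ differ by less than $H+D/2$. Thus there is a gap between any two active rods.

It follows that (3) is at most $S^\infty+O(1/N)$. It decreases by at least 10 for each missing vertex of the path and for each additional gap. Also, at least 14 is lost from (3) for each anchor atom, or central atom of an active rod, that is not paired with its mate. The total loss is less than 2, so none of these cases occurs.

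Therefore the active vertices form a path, and the alignment consists of $2N+1$ gap-free runs. Each run contains one central pair, and the first contains the anchor. Since $MD\le L$, no run enters a connector.

Between two successive central pairs, whose indices in $Q$ differ by $E$, the two runs have $r_1$ and $r_2$ further pairs, with $r_1+r_2\le E-1$. These contribute $\sum_{r=1}^{r_1}\psi_r+\sum_{r=1}^{r_2}\psi_r$. The only best choice is $r_1=r_2=(E-1)/2$. Any other loses at least $\min_{1\le r\le E}(\psi_r-\psi_{r+1})$, which is of order $E^{-3}$. As $E=O(N^4)$, the proof is complete. □

### 5.3 The perturbation

Define

$$s=\frac\gamma{(nB)^4},\qquad\sigma=nBs,\qquad\omega(v)=\frac{100}{(5+v^2)^2},\qquad g(v)=v\,\omega(v).$$

In a canonical alignment, the partner of $Q_i$ is $Q_i+v_ie^1$, where $v_i=0$ on the anchor. Along a step that increases $o$ by $E$, the values of $v_i$ are $r/2$ and $-r/2$, for $1\le r\le(E-1)/2$. This step contributes zero to $\sum_ig(v_i)$ and $\sum_r(2r-E)g(r/2)$ to $\sum_iig(v_i)$. Consequently, the latter sum is negative, is $O(N^{10})$, and does not depend on the path.

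We cancel it by moving the anchor atoms of $P^0$ with mates $Q_{-1}$ and $Q_{-K}$, by $\delta e^1$ and $-\delta e^1$ respectively. This adds $(K-1)g(\delta)$ to the sum. On $[0,1]$, $g$ is increasing and $g(v)\ge2v$. By bisection we find a rational $\delta=O(N^{-90})$ such that, with the updated $v_i$, every path satisfies

$$\sum_{i=-K}^Hg(v_i)=0,\qquad\Big|\sum_{i=-K}^Hi\,g(v_i)\Big|\le\sigma^2. \tag{4}$$

The multiset of the $v_i$ does not depend on the path. Summing over all atoms of $Q$, we may therefore define

$$S=\sum_i\psi(v_ie^1)-20N,\qquad\Lambda=\sum_i\omega(v_i),\qquad\lambda=\Lambda s^2 .$$

We have $n\le4A_0\le\Lambda\le4n$ and $|S-S^0|=O(\delta)$.

Transferring the weights of $(N,N)$ to $(0,0)$, we may assume that they vanish. The weights are still bounded by $2B$. For each $p\ne(N,N)$ we move

$$P_{p,0}\ \text{ by }\ \frac{s\Lambda b_p}4\,e^3,\qquad P_{p,1}\ \text{ by }\ s^2\,\frac{\Lambda c_p-\Lambda^2b_p^2/4}{2g(1/2)}\,e^1. \tag{5}$$

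These moves have sizes $O(\sigma)$ and $O(\sigma^2)$, respectively. The resulting chain is $P$. All the constructed numbers are rational and computable in polynomial time. Since $\psi$ is Lipschitz, passing from $P^0$ to $P$ changes any score, at any displacement, by $O(N^{-90})$.

### 5.4 The best displacements

Let $\rho_0=N^{-25}$.

**Lemma 5.2** *If $f_a(x)\ge S-N^{-13}$, then $a$ is canonical, $\|R-\mathrm{Id}\|=O(\rho_0/K)$, and $x$ moves each point of the convex hull of $Q$ by $O(\rho_0)$.*

*Proof.* We work with $P^0$, for which the score is at least $S^0-2N^{-13}\ge20A$. Call the *deficit* of an anchor atom of $P^0$ the difference between 20 and its contribution. The deficits add up to at most $20m$.

Hence at most $2m$ atoms of each chain are unpaired, and the two positions in any pair differ by at most $2m$. Moreover, all but $O(m/\rho_0^2)=O(N^{57})$ anchor atoms are *good*, that is, paired at distance less than $\rho_0$.

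The outer ring of a spiral contains two perpendicular arms of consecutive atoms, $w^0+\beta le$ and $w^0+\beta le'$, with $0\le l\le K$. On the first arm of $P^0$, choose good atoms with $l_1\in[K/5,2K/5]$ and $l_2\in[3K/5,4K/5]$. Their partners lie on the same arm of $Q$, with parameters $l_1-j_1$ and $l_2-j_2$, where $|j_1|,|j_2|\le2m$.

Since $x$ preserves distances and $2\rho_0<\beta$, we have $j_1=j_2=:j$. The affine map

$$l\mapsto x(w^0+\beta le)-\big(w^0+\beta(l+j)e\big)$$

has norm less than $\rho_0$ at two points that are at least $K/5$ apart. So it is $O(\rho_0)$ on $[0,K]$. The same holds on the second arm, with an integer $j'$.

Taking $l=0$ gives $\|je-j'e'\|=O(\rho_0)$, whence $j=j'=0$. Thus $x$ moves $w^0$ by $O(\rho_0)$, and $R$ moves $e$ and $e'$ by $O(\rho_0/K)$. Since $R$ is a rotation and $Q$ has diameter $O(K)$, the bounds on $x$ follow.

An anchor atom that is not paired with its mate now has deficit larger than 14. So there are at most $2m$ such atoms. Replace $x$ by the identity. The terms of anchor atoms paired with their mates do not decrease. At most $3m$ terms remain, and each changes by $O(\rho_0)$. The new score is at least $S^0-2N^{-13}-O(N^{-18})$. By Lemma 5.1, $a$ is canonical. □

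Let $\bar w=-\beta(2K+1)e^3$ be the center of the core. Write $x(\bar w)-\bar w=(t_1,t_2,t)$ and define

$$\tau(x)=t/s,\qquad\mu^2=t_1^2+t_2^2+K^2\|R-\mathrm{Id}\|_F^2,\qquad\rho^2=t^2+\mu^2 .$$

**Lemma 5.3** *If $\rho\le1$ and $a$ is the canonical alignment of $\pi$, then, with $\tau=\tau(x)$,*

$$f_a(x)=S-\lambda\big(\tau^2-2b(\pi)\tau+c(\pi)\big)-\Theta+O\big(n(\rho+\sigma)^3\big), \tag{6}$$

*where $\Theta\ge A_0\mu^2$, and $\Theta=0$ if $\mu=0$.*

*Proof.* Let $\xi_i=x(Q_i)-Q_i=O(\rho)$. Let $\zeta_i$ be the move (5) of the partner of $Q_i$, or zero if there is none. The third derivatives of $\psi$ are bounded. So, uniformly in $v$,

$$\psi(ve^1+w)=\psi(ve^1)-2g(v)w_1+\chi(v)w_1^2-\omega(v)(w_2^2+w_3^2)+O(\|w\|^3),$$

where $\chi$ is bounded and $\chi(0)=-4=-\omega(0)$. We add these expansions for $v=v_i$ and $w=\zeta_i-\xi_i$. Below we omit terms whose sum is $O(n(\rho+\sigma)^3)$.

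On the core, $v_i=0$ and $\zeta_i=0$. By the symmetry of the cube, its contribution beyond the constant term is

$$-4\sum_{\text{core}}\|\xi_i\|^2=-4A_0t^2-4A_0\Big(t_1^2+t_2^2+\frac{\beta^2K(K+1)}3\|R-\mathrm{Id}\|_F^2\Big). \tag{7}$$

The expression in parentheses is at least $\mu^2$.

For an axial atom, $\xi_i=(t_1,t_2,t)+\beta(i+2K+1)(Re^3-e^3)$. Its first two components are $O(\mu)$ and affine in $i$. Since $R_{33}-1=-\|Re^3-e^3\|^2/2$, its third component is $t+O(\mu^2)$.

By (4), $\sum g(v_i)\xi_{i,1}=O(\sigma^2\mu)$. By (5), the linear terms therefore give

$$-s^2\sum_{p\in\pi}\big(\Lambda c_p-\Lambda^2b_p^2/4\big).$$

The axial terms in $w_3^2$, together with the term $-4A_0t^2$ of (7), give

$$-\Lambda t^2+2\Lambda st\,b(\pi)-s^2\sum_{p\in\pi}\Lambda^2b_p^2/4 .$$

These two expressions add up to $-\lambda(\tau^2-2b(\pi)\tau+c(\pi))$.

Let $-\Theta$ be the rest of (7) plus $\sum_{\text{axial}}(\chi(v_i)\xi_{i,1}^2-\omega(v_i)\xi_{i,2}^2)$. There are $O(K)$ axial atoms, so $\Theta\ge(4A_0-O(K))\mu^2\ge A_0\mu^2$. Clearly $\Theta=0$ if $\mu=0$. □

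*Proof of Theorem 5.1.* The bounds on $n$, $S$ and $\lambda$ follow from the construction. For large $N$, any error of size $O(n\sigma^3)$ is at most $\gamma\lambda$, because

$$n\sigma^3=n^4B^3s^3\le\gamma s^2\le\gamma\lambda/n .$$

For (b), take the translation by $s\tau_0e^3$ and apply (6) to a path that attains $G(\tau_0)$. Here $\mu=0$ and $\rho\le\sigma$.

For (a), we may assume that $f(x)\ge S-\lambda$. By Lemma 5.2, $f(x)$ is attained by the canonical alignment of some path $\pi$, and $\rho=O(\rho_0)$. We have

$$\tau^2-2b(\pi)\tau+c(\pi)\ge(\tau-b(\pi))^2\ge\tau^2/2-1 .$$

Since $\Lambda\ge n$ and $A_0\ge n/4$, (6) yields

$$n\rho^2/4\le2\lambda+O(n\rho^3+n\sigma^3).$$

Now $\lambda\le4n\sigma^2$ and $\rho=O(\rho_0)$, so $\rho=O(\sigma)$. The error in (6) is then at most $\gamma\lambda$, and $f(x)\le S-\lambda(G(\tau(x))-\gamma)$. □

## 6 Lower bounds

*Proof of Theorem 2.2.* Apply Lemma 4.1 with $k$ large, $q=2^k$ and $U(y)=\sum_\ell q^{-\ell}y_\ell$. Then apply Theorem 5.1 with $\gamma=\theta q^{-k}/4$. The chains satisfy $\log n=\Theta(k)$.

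The numbers $X(y)$ are separated by at least $\eta^k$, and $\eta^{2k}/4\ge2\theta$. Therefore, on the interval $|\tau-X(y)|\le\eta^k/2$, the minimum of $G$ is $G(X(y))=\theta U(y)$. At the endpoints, $G\ge2\theta$.

Consider the closed set

$$\Omega_y=\{x\in\Omega:\ |\tau(x)-X(y)|\le\eta^k/2\}.$$

Since $f$ is positive and vanishes at infinity, it attains its maximum on $\Omega_y$. By Theorem 5.1, this maximum is within $\lambda\gamma$ of $S-\lambda\theta U(y)$. At the points where the inequality defining $\Omega_y$ is an equality,

$$f\le S-\lambda(2\theta-\gamma)<S-\lambda(\theta+\gamma).$$

So the maximum is attained at an interior point, which is a local maximizer of $f$.

The numbers $\theta U(y)$ are separated by at least $4\gamma$. Thus we obtain $q^k=2^{k^2}=n^{\Omega(\log n)}$ different local maximum values. The bound on representations follows from (1). □

*Proof of Theorem 2.3.* Take a 3-SAT formula with $v$ variables and $J=O(v^3)$ distinct clauses. Divide the variables into $k$ groups, and encode the truth values of each group by a digit in base $q=2^{\lceil v/k\rceil}$. Let $U_\nu(y)=1/J$ if clause $\nu$ is violated, and $U_\nu(y)=0$ otherwise.

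Apply Lemma 4.1, and then Theorem 5.1 with $\gamma=\theta/(4J)$. If the formula is satisfiable, $G$ vanishes at a point of $[0,1]$, so $f^*\ge S-\lambda\gamma$. Otherwise $G\ge4\gamma$ everywhere, so $f^*\le S-3\lambda\gamma$.

The construction takes time $n^{O(1)}$. For an absolute constant $C$,

$$\mathcal L\le n^C,\qquad\lambda\gamma>n^{-Ck},\qquad k\le\log n=O(v/k+k+\log v).$$

Hence an approximation of $f^*$ within $n^{-Ck}$ decides the formula.

For (i), take $k=\lceil\sqrt v\rceil$. Then $n^{-C\log n}\le n^{-Ck}$ and $\log n=O(\sqrt v)$. An algorithm as in (i) would decide 3-SAT in time $2^{O(\alpha v)+O(\sqrt v)}$.

For (ii), keep $k$ fixed. An algorithm as in (ii) would decide 3-SAT in time $2^{O((\alpha+1/k)v)}$ times a polynomial in $v$.

The implicit constants in these exponents are absolute. Both conclusions contradict ETH if $\alpha$ is small enough and, in (ii), $k$ is large enough. □

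## 7 Conclusions

The LOVO formulation of Protein Alignment involves exponentially many smooth functions. We proved that $n^{O(\log n)}$ of them always suffice and can be found, and that $n^{\Omega(\log n)}$ may be necessary. The same orders hold for the number of local maximum values and, under ETH, for the cost of exact global optimization.

These are worst-case results. Admissibility does not restrict bond angles, our chains are very long, and the constructed local maxima have values far closer than any experimental resolution. The theorems are therefore compatible with the good behavior of multistart reported in [10], based on [5]. They show that bond lengths, excluded volume and globularity alone cannot give a polynomial bound on the number of local maxima.

Two questions remain open here. The first is whether that number becomes polynomial, in expectation, when the coordinates are subject to small random errors. The second is whether the lower bounds hold for scores without a gap penalty, which we used in Lemma 5.1.
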